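# Score Optimal Forecast Reconciliation: Local Minima, Convex Relaxation and Exact Limits of Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Score optimal reconciliation chooses the affine map from incoherent to coherent forecasts with the smallest total energy score over a set of forecast origins. We determine how well this non-convex problem can be solved in the worst case, when base forecasts may vary freely between origins. For Gaussian base forecasts, every local minimum is within a factor $\kappa\approx3.25$ of the optimum, and this is sharp. Clipping one quantity in the gradient gives a convex problem whose solution is within a factor $\rho\approx1.681$, and every smaller factor is NP-hard. For ensembles of $T$ equally weighted points, the corresponding factors are $2T-1$ and $T$. Hardness remains when base and true predictive distributions are known, possibly degenerate, Gaussians and one affine map recovers the truth at every origin. The threshold for the expected score is then $\tau\approx1.118$, matched by semidefinite programming. The lower bounds hold even for a hierarchy with a single aggregate.

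**Keywords:** Forecasting, Hierarchical Time Series, Energy Score, Hardness of Approximation.

## 1 Introduction

Forecasts of electricity generation, retail demand and national accounts are needed at several levels of aggregation. Base forecasts produced separately for each series rarely add up, and reconciliation adjusts them so that they do. For point forecasts, the standard weights minimise a quadratic criterion and have a closed form (Hyndman et al., 2011; Wickramasuriya et al., 2019).

Panagiotelis, Gamakumara, Athanasopoulos and Hyndman (2023), hereafter PGAH, extend reconciliation to probabilistic forecasts. They show that, in the elliptical case, an affine map can turn a base forecast into the true predictive distribution. They then propose choosing the map by minimising the energy or variogram score over past forecast origins, using stochastic gradient descent started at the ordinary least squares (OLS) weights. Their objective is not convex. This leaves open how poor its local minima can be, and how much better another algorithm could do.

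Related work does not answer these questions. Wickramasuriya (2024) shows that, in a Gaussian framework, the MinT projection minimises the expected log score among projections. That result concerns a different score and a single covariance matrix. Sharma et al. (2025) prove NP-hardness for point reconciliation under an $\ell_0$ loss. Remy et al. (2026) illustrate local minima of the energy score in training generative models. We know of no earlier approximation guarantee or hardness result for the objective of PGAH.

This paper gives matching upper and lower bounds. First, we find the worst possible ratio between a local and a global minimum, for both Gaussian and bootstrap base forecasts. Second, we construct convex objectives with strictly better guarantees. Third, we prove that improving those guarantees is NP-hard. Fourth, we find the exact threshold in the Gaussian case where the truth is known and can be recovered by reconciliation.

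Several tools are borrowed. The reduction of the energy score to univariate scores is classical (Baringhaus and Franz, 2004), and the Gaussian formula is that of Gneiting et al. (2005). Our first reduction uses thresholding as in Trevisan (2012), and tensor powers as in Bhaskara and Vijayaraghavan (2011). In the recoverable case we use Gaussian rounding in the spirit of Nesterov (1998), and adapt the reduction and decoding of Guruswami et al. (2016) and Briët et al. (2017). The main new ingredients are the clipped score, the gap problem of Lemma 6.1 with its embedding into forecasts, and the Gaussian comparison in Lemma 7.2.

Section 2 summarises the results and Section 3 sets out the problem. Sections 4–6 cover local minima, convex relaxation and hardness. Section 7 treats the recoverable case, and Section 8 concludes. Longer proofs are in the Appendix.

## 2 Outline of Main Results

Each factor below compares the score of a method with that of the best affine reconciliation.

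- Local minima cannot be arbitrarily poor (**Theorem 4.1**). However, in every hierarchy there are data for which the OLS weights are a strict local minimum of almost the worst possible quality (**Theorem 4.2**).
- Non-convexity arises because the score rewards extra spread when a forecast misses the outcome. A convex objective that does not reward it has a better guarantee (**Theorem 5.1**).
- Improving on this guarantee is NP-hard (**Theorem 6.2**). For the variogram score, it is NP-hard even to decide whether the optimum is zero (**Theorem 6.3**).
- Knowing that reconciliation can recover a known Gaussian truth does not make the weights easy to find (**Theorem 7.1**).

**Table 1:** *Sharp worst-case factors for the energy score. Each threshold can be approached in polynomial time, and every smaller factor is NP-hard.*

| Base forecasts | Outcomes | Worst local minimum | Threshold |
|---|---|---|---|
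| Gaussian | Arbitrary coherent | $\kappa\approx3.25$ | $\rho\approx1.681$ |
| $T$-point ensemble, fixed $T\ge2$ | Arbitrary coherent | $2T-1$ | $T$ |
| Gaussian | Known, recoverable Gaussian law | Not studied | $\tau\approx1.118$ |

## 3 Score Optimal Reconciliation

### 3.1 The objective

Let $S$ be an $n\times m$ matrix of full column rank, whose columns span the coherent subspace $\mathfrak s$. At each origin $t=1,\dots,R$ we have a base forecast, given as the law of a random vector $\hat y_t\in\mathbb R^n$, and an outcome $y_t\in\mathfrak s$. The weights $\gamma=(d,G)$ give the reconciled error
$$U_t(\gamma)=S(d+G\hat y_t)-y_t .$$
For a random vector or variable $U$ with independent copy $U^*$, put
$$C(U)=\mathrm E\|U\|-\tfrac12\mathrm E\|U-U^*\|.$$
Then $C(U_t)$ is the energy score, with the usual exponent one. The problem of PGAH is to minimise
$$\mathcal E(\gamma)=\sum_{t=1}^R C(U_t(\gamma)).$$
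We write $\mathrm{OPT}=\inf_\gamma\mathcal E(\gamma)$ and $H=SG$, and denote unit vectors by $\mathbf e_i$.

We consider two classes of base forecast. A *Gaussian* forecast is $N(\mu_t,\Sigma_t)$, where $\Sigma_t$ may be singular unless stated otherwise. A *$T$-point* forecast is uniform on a list of $T$ vectors, with repeats allowed. The joint bootstrap of PGAH has this form.

We call a factor $r$ NP-hard if it is NP-hard to distinguish $\mathrm{OPT}\le A$ from $\mathrm{OPT}>rA$, for a given $A>0$. All hardness results hold within any *family of hierarchies*. By this we mean a family of rational matrices $S$ from which one with at least $N$ rows can be produced in time polynomial in $N$. Binary trees are one example, and a single total with its components is another.

The energy score objectives in this paper can be estimated to any fixed relative accuracy by simulation. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, our hardness results also exclude randomised polynomial-time algorithms that return weights beating the thresholds.

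### 3.2 Properties of the score

Jensen's inequality and the triangle inequality give
$$\|\mathrm EU\|-\tfrac12\mathrm E\|U-U^*\|\le C(U)\le \mathrm E\|U\|,\qquad |C(U)-C(V)|\le2\,\mathrm E\|U-V\|. \tag{1}$$
Adding a constant vector $w$ to $U$ changes $C(U)$ by at most $\|w\|$.

Let $\theta\sim N(0,I_n)$ and write $\langle h\rangle=\sqrt{\pi/2}\,\mathrm E_\theta h(\theta)$. Then
$$\|x\|=\langle|\theta'x|\rangle,\qquad C(U)=\langle C(\theta'U)\rangle. \tag{2}$$

If $U$ is uniform on $u_1,\dots,u_T$, then
$$C(U)=\frac1{2T^2}\sum_{q,q'}\big(\|u_q\|+\|u_{q'}\|-\|u_q-u_{q'}\|\big).$$
All terms are non-negative. Keeping only the diagonal gives
$$T^{-1}\mathrm E\|U\|\le C(U)\le \mathrm E\|U\|, \tag{3}$$
with equality on the left if only one $u_q$ is non-zero.

Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi$. For $\sigma\ge0$ put
$$c(e,\sigma)=C(e+\sigma Z)=\mathrm E|e+\sigma Z|-\sigma/\sqrt\pi .$$
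This function is convex, positively homogeneous and even in $e$. For $\sigma>0$ and $z=e/\sigma$,
$$c(e,\sigma)=a(z)e+b(z)\sigma,\qquad a(z)=2\Phi(z)-1,\quad b(z)=2\phi(z)-\pi^{-1/2}, \tag{4}$$
and $(a(z),b(z))$ is its gradient. We have $|a|\le1$ and $|b|\le\pi^{-1/2}$. Also, $b(z)<0$ exactly when $|z|>z_0:=\sqrt{\ln2}$. Define
$$\rho=\frac1{2\Phi(\sqrt{\ln 2})-1}\approx1.681,\qquad \kappa=\max_{z\ge0}\frac{z+\pi^{-1/2}}{c(z,1)}\approx3.25 .$$
The maximum is attained at $z_1\approx0.396$.

For Gaussian base forecasts, (2) gives
$$\mathcal E(\gamma)=\sum_t\langle c(e_t,\sigma_t)\rangle,\qquad e_t=\theta'(Sd+H\mu_t-y_t),\quad \sigma_t=\|\Sigma_t^{1/2}H'\theta\|. \tag{5}$$

## 4 Local Minima

**Theorem 4.1** (Quality of local minima). *Let $\gamma_0$ be a local minimiser of $\mathcal E$. Then $\mathcal E(\gamma_0)\le\kappa\,\mathrm{OPT}$ for Gaussian base forecasts, and $\mathcal E(\gamma_0)\le(2T-1)\,\mathrm{OPT}$ for $T$-point base forecasts.*

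*Proof.* Fix $\gamma$ and consider the path $\gamma_0+\lambda(\gamma-\gamma_0)$. For a function $k$ of $\lambda$, write $Dk=k(0)+k'(0+)$. Local minimality gives $\mathcal E(\gamma_0)\le D\mathcal E$. For any affine vector path $x(\lambda)$,
$$\big|D\|x\|\big|\le\|x(1)\|. \tag{6}$$
Indeed, $D\|x\|$ equals $x(0)'x(1)/\|x(0)\|$ if $x(0)\ne0$, and equals $\|x(1)\|$ otherwise. Derivatives pass through the expectations below by dominated convergence.

For $T$-point forecasts, write $U_t=U_t(\gamma)$. By (6) and (3),
$$D\mathcal E\le\sum_t\big(\mathrm E\|U_t\|+\tfrac12\mathrm E\|U_t-U_t^*\|\big)=\sum_t\big(2\mathrm E\|U_t\|-C(U_t)\big)\le(2T-1)\mathcal E(\gamma).$$

For Gaussian forecasts, fix $t$ and $\theta$ in (5), and put $k(\lambda)=c(e(\lambda),\sigma(\lambda))$. There are three cases.

- If $\sigma(0)>0$, then (4) gives $Dk=a(z)e(1)+b(z)D\sigma$, where $z=e(0)/\sigma(0)$.
- If $\sigma(0)=0$ and $e(0)\neq0$, then $Dk=\operatorname{sign}(e(0))\,e(1)-\sigma(1)/\sqrt\pi$.
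- If both vanish, then $Dk=k(1)$.

In each case (4) and (6) yield $Dk\le|e(1)|+\sigma(1)/\sqrt\pi\le\kappa\,k(1)$. Averaging over $\theta$ and summing over $t$ gives $D\mathcal E\le\kappa\,\mathcal E(\gamma)$. ∎

Both constants are approached at the weights from which the algorithm of PGAH starts.

**Theorem 4.2** (Sharpness at OLS). *For every $S$ and $\varepsilon>0$, there are Gaussian base forecasts, possibly degenerate, and coherent outcomes for which $\gamma_{\rm OLS}=(0,(S'S)^{-1}S')$ is a strict local minimiser and $\mathcal E(\gamma_{\rm OLS})>(\kappa-\varepsilon)\mathrm{OPT}$. For every $T\ge2$, the same holds for $T$-point base forecasts with $2T-1$ in place of $\kappa$.*

*Proof.* See Appendix A.1. ∎

This result concerns the objective. It does not assert that a noisy gradient method remains at that point.

## 5 Convex Score Optimisation

In (5), $e_t$ is affine in $\gamma$ and $\sigma_t$ is convex in $\gamma$. The only obstacle to convexity is that $c$ sometimes decreases in $\sigma$. We therefore define
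$$\underline c(e,\sigma)=\min_{\sigma'\ge\sigma}c(e,\sigma')=c\big(e,\max\{\sigma,|e|/z_0\}\big),\qquad \mathcal L(\gamma)=\sum_t\langle\underline c(e_t,\sigma_t)\rangle .$$
The gradient of $\underline c$ is given by (4), with the standardised error $z$ clipped to $[-z_0,z_0]$.

To fix a starting value and scale, let $\gamma_{\rm LS}$ minimise the quadratic $M(\gamma)^2=\sum_t\mathrm E\|U_t(\gamma)\|^2$. Write
$$M(\gamma)^2=M_0^2+\|\gamma-\gamma_{\rm LS}\|_M^2 .$$
Directions on which the seminorm $\|\cdot\|_M$ vanishes change no forecast. We discard them and use coordinates in which $\|\cdot\|_M$ is Euclidean.

**Algorithm A** (Clipped score optimisation for Gaussian base forecasts).

1. Start at $\gamma_{\rm LS}$ and set $r=5\sqrt R\,M_0$.
2. Draw $\theta\sim N(0,I_n)$ and compute a subgradient $g$ of $\sqrt{\pi/2}\sum_t\underline c(e_t,\sigma_t)$.
3. Move by $-rg/\sqrt{nRK}$, then project onto the ball of radius $r$ about $\gamma_{\rm LS}$.
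4. Carry out steps 2–3 a total of $K$ times. Return the average $\bar\gamma$ of the points at which subgradients were taken.

**Theorem 5.1** (Convex relaxations).

*(i) For Gaussian base forecasts, $\mathcal L$ is convex and $\mathcal L\le\mathcal E\le\rho\mathcal L$. Algorithm A satisfies*
$$\mathrm E\,\mathcal E(\bar\gamma)\le\rho\big(1+25R\sqrt{n/K}\big)\,\mathrm{OPT}.$$

*(ii) For $T$-point base forecasts, any minimiser of $\sum_t\mathrm E\|U_t(\gamma)\|$ has score at most $T\cdot\mathrm{OPT}$. Finding one is a second-order cone program.*

*Proof.* Part (ii) follows from (3).

For (i), $\underline c$ is convex because it is a partial minimum of a convex function over a convex set. It is non-decreasing in $\sigma$, so $\mathcal L$ is convex. If $\sigma\ge|e|/z_0$, then $\underline c=c$. Otherwise $\underline c=a(z_0)|e|=|e|/\rho$, while $c(e,\sigma)\le c(e,0)=|e|$. Hence $\mathcal L\le\mathcal E\le\rho\mathcal L$.

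Next, $\underline c(e,\sigma)\ge\max\{|e|/\rho,\,b(0)\sigma\}\ge\frac15\sqrt{e^2+\sigma^2}$, since $\rho^2+b(0)^{-2}<25$. For positive semidefinite $W$, diagonalisation and Jensen's inequality give $\langle\sqrt{\theta'W\theta}\rangle\ge\sqrt{\operatorname{tr}W}$. Taking $W=\mathrm E\,U_tU_t'$, and using (1) for the upper bound, we obtain
$$M(\gamma)/5\le\mathcal L(\gamma)\le\mathcal E(\gamma)\le\sqrt R\,M(\gamma).$$
Thus $\mathcal E$ has a minimiser $\gamma^*$, and $M_0\le M(\gamma^*)\le5\,\mathrm{OPT}\le r$. In particular, $\gamma^*$ lies in the ball.

The gradient of $\underline c$ has norm at most $(\rho^{-2}+b(0)^2)^{1/2}<\sqrt{2/\pi}$. The function in step 2 is therefore $\sqrt R\|\theta\|$-Lipschitz, so $\mathrm E\|g\|^2\le nR$. The standard bound for averaged projected stochastic subgradient descent (Nemirovski et al., 2009) now gives
$$\mathrm E\,\mathcal L(\bar\gamma)\le\mathcal L(\gamma^*)+r\sqrt{nR/K}\le\big(1+25R\sqrt{n/K}\big)\mathrm{OPT}.$$
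Multiplying by $\rho$ completes the proof. ∎

## 6 Limits of Score Optimisation

### 6.1 The energy score

We construct data for which spread would help only if the weights encoded a suitable vector of signs. The following lemma shows that the existence of such signs is hard to decide.

**Lemma 6.1** (Hidden signs). *For every $\delta\in(0,1)$, given a rational matrix $A$ with $N$ columns, it is NP-hard to distinguish between these cases.*

- *Yes: some $\chi\in\{\pm1\}^N$ has $\|A\chi\|_1\le\delta N$.*
- *No: $\|Ag\|_1\ge\|g\|_1$ for every $g\in\mathbb R^N$.*

*In the No case, every tensor power of $A$ satisfies the same inequality.*

*Proof.* See Appendix A.2. ∎

Let $a_j'$ be the rows of $A$. In the No case, taking $g=H'\theta$ and applying (2) gives
$$\sum_j\|Ha_j\|\ge\sum_i\|H\mathbf e_i\| \tag{7}$$
for every matrix $H$ of matching width.

**Theorem 6.2** (Optimality of the relaxations). *In any family of hierarchies:*

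*(i) every factor below $\rho$ is NP-hard for Gaussian base forecasts, even with independent components and strictly positive variances;*

*(ii) for each fixed $T\ge2$, every factor below $T$ is NP-hard for $T$-point base forecasts.*

*Proof.* Part (ii) is proved in Appendix A.3.

For (i), take $A$ from Lemma 6.1 with $\delta$ rational, a hierarchy with $n\ge N$, and a column $v$ of $S$. Replace $A$ by $\operatorname{diag}(A,I_{n-N})$, and pad $\chi$ with zeros. The inequalities in both cases are preserved.

Create the following origins, all with independent Gaussian components. Here $\eta=\delta/R$, where $R$ is the total number of origins.

- For each $i\le N$ and each sign, the mean is zero and the outcome is $\pm v$. The standard deviation is $1$ in coordinate $i$ and $\eta$ elsewhere.
- For each row $a_j'$ and each sign, the mean is $\pm a_j$ and the outcome is $0$. Every standard deviation is $\eta$.

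*No case.* An origin with standard deviations $s_k$ has
$$\tfrac12\mathrm E\|U-U^*\|\le\pi^{-1/2}\sum_k s_k\|H\mathbf e_k\|.$$
Over all origins, the standard deviations of any one coordinate sum to at most $2+\delta<2\sqrt\pi$. Also, $\|Sd+w\|+\|Sd-w\|\ge2\|w\|$ for every $w$. By (1) and (7), every $\gamma$ therefore satisfies
$$\mathcal E(\gamma)\ge2N\|v\|+2\sum_j\|Ha_j\|-2\sum_k\|H\mathbf e_k\|\ge2N\|v\|.$$

*Yes case.* Take $d=0$ and $H=v\chi'/z_0$, which is admissible because $v\in\mathfrak s$. If $\eta$ were zero, each origin of the first kind would score $c(1,1/z_0)\|v\|=\|v\|/\rho$. Those of the second kind would total at most $2\delta N\|v\|/z_0$. By (1), restoring $\eta$ changes each score by at most $2\eta\sqrt N\|v\|/z_0$. Hence
$$\mathrm{OPT}\le2N\|v\|\,(\rho^{-1}+3\delta).$$
The ratio between the two cases tends to $\rho$ as $\delta\to0$. ∎

In this construction $\mathcal E(0)=2N\|v\|$. It is therefore NP-hard to tell whether ignoring the base forecasts is optimal, or whether using them would reduce the score by 40%.

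### 6.2 The variogram score

PGAH also optimise the variogram score of order $p>0$. For a forecast $X$ and outcome $y$, this is
$$\sum_{i<j}\big(|y_i-y_j|^p-\mathrm E|X_i-X_j|^p\big)^2.$$

**Theorem 6.3** (No finite factor for the variogram score). *Fix $p>0$ and a family of hierarchies in which each $\mathfrak s$ contains a non-constant vector. For Gaussian base forecasts, possibly degenerate, it is NP-hard to decide whether the total variogram score has infimum zero.*

*Proof.* Given $w\in\mathbb Z^N$, deciding whether $w'\chi=0$ for some $\chi\in\{\pm1\}^N$ is the NP-hard partition problem (Karp, 1972). Let $v$ be a column of $S$ with $v_i\ne v_j$. Use the forecast–outcome pairs $(0,0)$, $(w,0)$ and $(Z\mathbf e_k,v)$ for $k\le N$, padding with zeros. Put $m_p=(\mathrm E|Z|^p)^{1/p}$.

If $w'\chi=0$, then $d=0$ and $H=v\chi'/m_p$ give score zero.

Conversely, suppose the score tends to zero along a sequence of weights, and put $g=H'(\mathbf e_i-\mathbf e_j)$. The three kinds of origin force, in turn, $(Sd)_i-(Sd)_j\to0$, then $g'w\to0$, and finally $|g_k|\to|v_i-v_j|/m_p$ for $k\le N$. The signs of a subsequential limit solve the partition problem. ∎

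## 7 Recovering the True Distribution

The outcomes above were chosen adversarially. Suppose instead that $y_t\sim N(S\beta_t,S\Omega_tS')$ with known parameters, and that the base forecasts are Gaussian. Let $\bar{\mathcal E}(\gamma)$ be the expected total energy score. Let $\bar{\mathcal E}_0$ be that of the true distributions, so that $\bar{\mathcal E}\ge\bar{\mathcal E}_0$ by propriety.

Call the instance *recoverable* if some $\gamma$ satisfies
$$d+G\mu_t=\beta_t,\qquad G\Sigma_tG'=\Omega_t\qquad(t=1,\dots,R). \tag{8}$$
For $R=1$ and non-singular $\Sigma_1$, Theorem 4.3 of PGAH gives an explicit solution. With several origins, even an approximate solution can be hard to find. Define
$$f(\sigma)=\sqrt{2+2\sigma^2}-\sigma,\qquad J(s)=\mathrm Ef(s|Z|),\qquad \tau=\min_{s\ge0}J(s)\approx1.118,$$
and let $s_*$ be the minimiser.

**Theorem 7.1** (Threshold for recoverable forecasts). *Consider known Gaussian base and true distributions, possibly degenerate, and fix $\varepsilon>0$.*

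*(i) On recoverable instances, a randomised polynomial-time algorithm returns $\gamma$ with $\mathrm E\,\bar{\mathcal E}(\gamma)\le(\tau+\varepsilon)\bar{\mathcal E}_0$.*

*(ii) In any family of hierarchies, it is NP-hard to distinguish recoverable instances from those with $\bar{\mathcal E}(\gamma)\ge(\tau-\varepsilon)\bar{\mathcal E}_0$ for every $\gamma$. Here $\varepsilon<\tau-1$, and $\bar{\mathcal E}_0>0$ in both cases.*

*Proof.* See Appendix A.5. ∎

The algorithm finds random weights that satisfy the first equation in (8) surely and the second on average. It then draws Gaussian weights with the same mean, and with the covariance multiplied by $s_*^2$. The next lemma shows that the worst case for this procedure is centred and one-dimensional, which is the case produced by the hardness construction.

**Lemma 7.2** (Gaussian comparison). *Let $w_0$ be a fixed vector and $w_1$ a centred Gaussian vector, with $\|w_0\|^2+\mathrm E\|w_1\|^2=1$. Then $\mathrm Ef(\|w_0+s_*w_1\|)\le\tau$.*

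*Proof.* See Appendix A.4. ∎

## 8 Conclusions

For Gaussian base forecasts, convex relaxation improves the worst-case factor of about 3.25 for local minima to about 1.681. For $T$-point forecasts it improves $2T-1$ to $T$. Further improvement is NP-hard. Even a known and recoverable Gaussian truth leaves a worst-case computational loss of about 11.8%. In practice, the convex solution can serve as the starting value for score optimisation, since any later step that lowers $\mathcal E$ preserves its guarantee.

These are worst-case results, and we make no empirical claims. The hard instances have many series, and their base forecasts change substantially in spread between origins. The thresholds remain open when all origins share one covariance matrix or one set of residuals. The independent bootstrap of PGAH also remains to be studied.

## A Theorem Proofs

### A.1 Proof of Theorem 4.2

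For a real random variable $\xi$ and a constant $B$, put $k(\lambda)=C(\lambda\xi+B)$. This function is Lipschitz, with constant $\ell$, say. We first construct scalar examples satisfying
$$k(\lambda)-k(1)\ge c_0(\lambda-1)^2\quad\text{for }|\lambda-1|\le\tfrac12, \tag{9}$$
for some $c_0>0$. We then place them in the hierarchy.

*Gaussian example.* For large $z$, put $\mu=-b(z)/a(z)$, $B=z-\mu$ and $\xi=\mu+Z$. Then $k(\lambda)=c(B+\lambda\mu,|\lambda|)$, and $k'(1)=\mu a(z)+b(z)=0$. For $\lambda>0$,
$$k''(\lambda)=2B^2\lambda^{-3}\phi(\mu+B/\lambda)>0,$$
so (9) holds. With $\sigma=B/(z_1+\mu)$, we have $k(-\sigma)=\sigma c(z_1,1)$. As $z\to\infty$, $\mu\to\pi^{-1/2}$ and $k(1)/z\to1$. Hence $k(1)/k(-\sigma)\to\kappa$.

*$T$-point example.* Take $B=1$ and $0<x<(2T-1)/(T-1)^2$. Let $\xi=-1$ with probability $1/T$, and $\xi=x$ otherwise. For $\lambda\ge0$,
$$T^2k(\lambda)=(T-1)^2(1+\lambda x)+(2T-1)(1-\lambda)_++(\lambda-1)_+ .$$
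The slope is negative on $(0,1)$ and positive beyond $1$, so (9) holds. Also, $T^2k(-1/x)=1+1/x$. Thus $k(1)/k(-1/x)=(T-1)^2x$, which can be arbitrarily close to $2T-1$.

*Embedding.* Put $H_0=S(S'S)^{-1}S'$ and choose $i$ with $v=H_0\mathbf e_i\ne0$. Use these forecast–outcome pairs:

- one pair $(\xi\mathbf e_i,-Bv)$;
- the pair $(\mathbf e_j,H_0\mathbf e_j)$ for each $j\ne i$;
- $n+1$ copies of $(0,0)$.

With $u=H\mathbf e_i$,
$$\mathcal E(\gamma)\ge\|Sd\|+\sum_{j\ne i}\|(H-H_0)\mathbf e_j\|+C(\xi u+Bv),$$
with equality when $d=0$. Hence $\mathcal E(\gamma_{\rm OLS})=\|v\|k(1)$ and $\mathrm{OPT}\le\|v\|\inf k$. It remains to show that $u=v$ is a strict local minimiser of the last term.

Write $u=\lambda v+u_\perp$, where $u_\perp$ is orthogonal to $v$ and $\|u_\perp\|=h\|v\|$. By (2), with independent standard normal $\theta_1,\theta_2$,
$$C(\xi u+Bv)=\|v\|\sqrt{\pi/2}\;\mathrm E\big[|\theta_1|\,k(\lambda+h\theta_2/\theta_1)\big]=\|v\|\,\mathrm Ek(\lambda+hW),$$
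where $W$ has density $\frac12(1+w^2)^{-3/2}$.

The case $h=0$ is covered by (9). Let $h>0$ and $|\lambda-1|\le\frac14$, and consider the event $\mathcal A=\{|hW|\le\frac14\}$. Direct integration gives $\mathrm E(|hW|;\mathcal A^c)\le4h^2$. Apply (9) and the symmetry of $W$ on $\mathcal A$, and the Lipschitz bound on $\mathcal A^c$. This gives
$$\mathrm Ek(\lambda+hW)-k(1)\ge c_0(\lambda-1)^2\Pr(\mathcal A)+h^2\big[c_0\mathrm E(W^2;\mathcal A)-8\ell\big].$$
Since $\mathrm EW^2=\infty$, the bracket is positive for all small $h$. ∎

### A.2 Proof of Lemma 6.1

We use the gap hardness of Max-Cut (Håstad, 2001) in the following form. There is a constant $\varepsilon_0>0$ such that, given a multigraph and rationals $0\le\alpha<\beta\le1$ with $\beta-\alpha\ge\varepsilon_0$, it is NP-hard to distinguish two cases. In the first, some cut leaves at most a fraction $\alpha$ of the edges uncut. In the second, every cut leaves at least a fraction $\beta$ uncut.

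Suppose there are $K$ edges. Introduce one variable for each of the $N=2K$ edge ends, and write $i\sim j$ for ends at the same vertex. Define
$$\Lambda(g)=\frac1{N^2}\sum_{i,j}\max(|g_i|,|g_j|)+\frac1{8K}\sum_{\text{edges }\{i,j\}}|g_i+g_j|+2\sum_{i\sim j}|g_i-g_j|.$$
Since $2\max(|x|,|y|)=|x+y|+|x-y|$, there is a rational matrix $A_1$ of polynomial size with
$$\|A_1g\|_1=N\Lambda(g)/(1+\beta/4).$$

*First case.* The cut gives a sign vector $\chi$ with $\Lambda(\chi)\le1+\alpha/4$. Therefore $\|A_1\chi\|_1\le(1-\varepsilon_0/5)N$.

*Second case.* We claim that $\Lambda(g)\ge(1+\beta/4)\|g\|_1/N$ for all $g$.

Put $g_i^{(x)}=\operatorname{sign}(g_i)\mathbb 1\{|g_i|>x\}$, so that $g=\int_0^\infty g^{(x)}dx$. Thresholding is odd and non-decreasing, so $g_i^{(x)}\pm g_j^{(x)}$ never changes sign as $x$ varies. Consequently $\Lambda(g)=\int_0^\infty\Lambda(g^{(x)})dx$, and likewise for $\|g\|_1$. It suffices to treat $g\in\{-1,0,1\}^N$.

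Let $s=\|g\|_1/N$. If $g$ differs on two ends at one vertex, then $\Lambda(g)\ge2$ and the claim holds. Otherwise $g$ assigns a value to each vertex, and at most a fraction $2(1-s)$ of edges meet a vertex with value zero. Replacing these zeros by $1$ gives a cut. Hence at least a fraction $\beta-2(1-s)$ of edges have equal non-zero ends, and
$$\Lambda(g)\ge s+s(1-s)+\tfrac14\big(\beta-2(1-s)\big)_+ .$$
If $s\le\frac12$, then $s(1-s)\ge\beta s/4$. If $s>\frac12$, then $s(1-s)\ge(1-s)/2$, so the last two terms sum to at least $\beta/4$. This proves the claim, which says that $\|A_1g\|_1\ge\|g\|_1$.

*Amplification.* The inequality $\|Ag\|_1\ge\|g\|_1$ is preserved by tensor products. Indeed, $A\otimes\tilde A=(A\otimes I)(I\otimes\tilde A)$, and each factor is block diagonal after permuting coordinates. On the other hand,
$$\|A_1^{\otimes k}\chi^{\otimes k}\|_1=\|A_1\chi\|_1^k.$$
Take $A=A_1^{\otimes k}$ for a constant $k$ with $(1-\varepsilon_0/5)^k\le\delta$. ∎

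### A.3 Proof of Theorem 6.2(ii)

Fix $\delta\in(0,1)$ and choose $k$ with $2^k\ge T/\delta$. Partition $\{\pm1\}^k$ into $T$ cells whose uniform probabilities satisfy $p_q\ge(1-\delta)/T$. Let $u_q$ be the indicator of cell $q$ divided by $p_q$. It is non-negative with mean one, so its multilinear expansion is
$$u_q(s)=1+\sum_{I\ne\emptyset}\hat u_{qI}\prod_{l\in I}s_l,\qquad|\hat u_{qI}|\le1,$$
where $I$ ranges over subsets of $\{1,\dots,k\}$.

Take $A$ from Lemma 6.1 with parameter $\delta2^{-k}$, and write $[N]=\{1,\dots,N\}$. In a sufficiently large hierarchy, reserve a block of $N^{|I|}$ series for each non-empty $I$. Denote its unit vectors by $\mathbf e_{I,i_I}$, where $i_I\in[N]^I$. Let $v$ be a column of $S$. For $i\in[N]^k$, put
$$x_{iq}=\sum_{I\neq\emptyset}\hat u_{qI}\,\mathbf e_{I,i_I}.$$
Create the following origins, of which there are polynomially many.

- For each $i$ and each sign, the forecast is uniform on $\pm x_{i1},\dots,\pm x_{iT}$, and the outcome is $\mp v$.
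- For each $I$, each row $a'$ of $A^{\otimes|I|}$ placed in block $I$, and each sign, the forecast is the point $\pm2N^{k-|I|}a$, and the outcome is $0$.

*No case.* By (1), the pair of origins for $i$ scores at least $2\|v\|-4\sum_I\|H\mathbf e_{I,i_I}\|$. Thus
$$\mathcal E(\gamma)\ge2N^k\|v\|+4\sum_IN^{k-|I|}\Big(\sum_a\|Ha\|-\sum_{i_I}\|H\mathbf e_{I,i_I}\|\Big)\ge2N^k\|v\|,$$
by (7) for the tensor powers.

*Yes case.* Take $d=0$ and $H\mathbf e_{I,i_I}=v\prod_{l\in I}\chi_{i_l}$, with all other columns zero. At an origin of the first kind, the errors are $\pm v\,u_q(\chi_{i_1},\dots,\chi_{i_k})$ for $q=1,\dots,T$. Exactly one is non-zero, so the score is $\|v\|/(T^2p_q)$ for that $q$.

The origins of the second kind total at most
$$4\|v\|\sum_IN^{k-|I|}(\delta2^{-k}N)^{|I|}\le4\delta N^k\|v\|.$$
Hence
$$\mathrm{OPT}\le2N^k\|v\|\Big(\frac1{T(1-\delta)}+2\delta\Big).$$
The ratio between the two cases tends to $T$ as $\delta\to0$. ∎

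### A.4 Proof of Lemma 7.2

*Locating $s_*$.* The function $J$ is strictly convex, and $J'(s)=\sqrt2\,(I(s)-\pi^{-1/2})$, where
$$I(s)=\mathrm E\frac{sZ^2}{\sqrt{1+s^2Z^2}}=\sqrt{2/\pi}\;\nu e^\nu\big(K_1(\nu)-K_0(\nu)\big),\qquad \nu=\frac1{4s^2}.$$
Here $K_0,K_1$ are modified Bessel functions, and the identity follows by substituting $sZ=\sinh(t/2)$. To five decimals, $(K_0,K_1)$ equals $(1.37246,\,3.05599)$ at $\nu=0.3$ and $(1.54151,\,3.74703)$ at $\nu=0.25$. Therefore
$$I(\sqrt{5/6})<0.545<\pi^{-1/2}<0.5642<0.5648<I(1).$$
It follows that $5/6<s_*^2<1$. Write $s=s_*$ from now on.

*An integral representation.* Let $V=\|w_0+sw_1\|^2$ and $L(\lambda)=\mathrm Ee^{-\lambda V}$. The identity $\sqrt y=(2\sqrt\pi)^{-1}\int_0^\infty(1-e^{-\lambda y})\lambda^{-3/2}d\lambda$ gives
$$\mathrm Ef(\sqrt V)=\frac1{2\sqrt\pi}\int_0^\infty\Big[\sqrt2-1+(1-\sqrt2e^{-\lambda})L(\lambda)\Big]\lambda^{-3/2}d\lambda .$$
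The same formula gives $J(s)$ if $L$ is replaced by $L_0(\lambda)=(1+2s^2\lambda)^{-1/2}$. Put
$$x=\frac{2s^2\lambda}{1+2s^2\lambda},\qquad h(x)=\ln\frac{L_0}{L},\qquad q(x)=\frac{1-e^{-h(x)}}x .$$
Then $L_0-L=xL_0q$ and $s\,\partial L_0/\partial s=-xL_0$. Since $J'(s)=0$, for every constant $q_0$ we have
$$\tau-\mathrm Ef(\sqrt V)=\frac1{2\sqrt\pi}\int_0^\infty(1-\sqrt2e^{-\lambda})\,\big(q(x)-q_0\big)\,xL_0\,\lambda^{-3/2}d\lambda. \tag{10}$$
The first factor changes from negative to positive at $\lambda_0=\frac12\ln2$. Let $x_0$ be the corresponding value of $x$, and take $q_0=q(x_0)$. It suffices to show that $q\le q_0$ before $x_0$ and $q\ge q_0$ after it.

*A series for $h$.* Put $r=\|w_0\|^2$. Diagonalising the covariance of $w_1$, we may write $V=s^2\sum_i(\sqrt{\alpha_i}+\sqrt{\beta_i}Z_i)^2$ with independent standard normal $Z_i$. Here $\sum_i\alpha_i=r/s^2$ and $\sum_i\beta_i=1-r$. The Gaussian Laplace transform gives
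$$2h(x)=\ln(1-x)+\sum_i\ln\frac{1-(1-\beta_i)x}{1-x}+\sum_i\frac{\alpha_ix}{1-(1-\beta_i)x}=\sum_{k\ge1}\frac{p_kx^k}k,$$
where
$$p_k=-1+\sum_i\big[1-(1-\beta_i)^k\big]+k\sum_i\alpha_i(1-\beta_i)^{k-1}.$$
We have $p_1=r(s^{-2}-1)\in[0,r/5]$. The map $\beta\mapsto1-(1-\beta)^k$ is subadditive on $[0,1]$, and $1-\beta_i\ge r$. Hence
$$p_k\ge-r^k+kr^k/s^2\ge(k-1)r^k\ge0.$$
In particular, $h$ is non-negative and non-decreasing.

*The behaviour of $q$.* Split $h=h_1+h_2$ with $h_1=p_1x/2$. Then $h_2\ge r^2x^2/4\ge25h_1^2$ and $xh'\ge h+h_2$. On the initial interval where $h\le\frac12$,
$$e^h-1-h\le\tfrac23h^2=\tfrac23\big(h_1^2+h_2(h_1+h)\big)\le h_2 .$$
Thus $q'=e^{-h}(xh'-e^h+1)/x^2\ge0$ on that interval. Beyond it, $q\ge1-e^{-1/2}>0.39$.

Finally, $\mathrm EV\le1$, so Jensen's inequality gives $L(\lambda_0)\ge2^{-1/2}$. Since $2s^2\lambda_0>0.57$, we obtain $x_0>0.36$ and $e^{-h(x_0)}>\sqrt{1.57/2}>0.88$. Therefore $x_0$ lies in the initial interval and $q_0<\frac13$. The integrand in (10) is non-negative. ∎

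### A.5 Proof of Theorem 7.1

A univariate forecast $N(e,\sigma^2)$, evaluated under the truth $N(0,\omega^2)$ with $\omega>0$, has expected score
$$\mathrm E\big|e+\sqrt{\sigma^2+\omega^2}\,Z\big|-\frac\sigma{\sqrt\pi}\ \ge\ \frac\omega{\sqrt\pi}f(\sigma/\omega), \tag{11}$$
with equality when $e=0$. The truth itself scores $\omega/\sqrt\pi$, and $f\ge f(1)=1$.

**Part (i).** We seek first and second moments of a random $\gamma$ such that
$$d+G\mu_t=\beta_t\ \text{ almost surely},\qquad \mathrm E[G\Sigma_tG']=\Omega_t\qquad\text{for all }t.$$
These are linear conditions on the positive semidefinite moment matrix of $(1,\gamma)$, and they are feasible by (8). Given a solution with mean $\gamma_0$ and covariance $\Gamma$, return $\gamma\sim N(\gamma_0,s_*^2\Gamma)$.

The reconciled means are correct almost surely. Fix $t$ and $\theta$, and put $\omega^2=\theta'S\Omega_tS'\theta$. If $\omega=0$, then $\sigma_t=0$ almost surely. Otherwise $\Sigma_t^{1/2}G'S'\theta/\omega$ has the form $w_0+s_*w_1$ of Lemma 7.2. Applying (11), the lemma and (2) gives $\mathrm E\,\bar{\mathcal E}(\gamma)\le\tau\bar{\mathcal E}_0$.

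It remains to account for finite precision. If every $\Omega_t$ vanishes, (8) reduces to linear equations. Otherwise, solve the mean equations exactly and discard directions that change no $G\Sigma_t$. The remaining feasible moment matrices are bounded, with a bound of polynomial bit length, because $\sum_t\mathrm E\operatorname{tr}(G\Sigma_tG')$ is prescribed.

The ellipsoid method therefore finds a valid moment matrix that meets the covariance equations to exponentially small error. The argument above applies with $\mathrm E[G\Sigma_tG']$ in place of $\Omega_t$. Since the left side of (11) is 1-Lipschitz in $\omega$, the resulting change can be made smaller than $\varepsilon\bar{\mathcal E}_0$.

**Part (ii).** We use the following result of Guruswami et al. (2016), in the form of Briët et al. (2017, Theorem 2.1).

*Smooth label cover.* An instance consists of a regular graph $(\mathcal V,E)$ and maps $\pi_{eu}:[K]\to[K']$, one for each end $u$ of each edge $e$. A labelling of the vertices by $[K]$ satisfies an edge if its two labels have the same image. For all $\xi,\zeta>0$ there are constants $K,K'$, and a constant $D$ depending only on $\xi$, with the following property. It is NP-hard to distinguish fully satisfiable instances from those in which every labelling satisfies less than a fraction $\xi$ of the edges, even when:

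1. at each vertex, any two distinct labels have the same image on at most a fraction $\zeta$ of the incident edges;
2. every set $\pi_{eu}^{-1}(l)$ has at most $D$ elements;
3. any fraction $p$ of the vertices spans at least a fraction $p^2/2$ of the edges.

*Choice of constants.* Put $\delta=\varepsilon/2$. For $x\in\mathbb R^K$, let $F(x)=\mathrm Ef(|\chi'x|)$, with $\chi$ uniform on $\{\pm1\}^K$. There is a rational $\eta>0$, independent of $K$, such that
$$F(x)\ge\tau-\delta\quad\text{unless}\quad\|x\|\le6\ \text{ and }\ \|x\|_\infty\ge\eta. \tag{12}$$

To see this, first suppose $\|x\|>6$. Hölder's inequality and $\mathrm E(\chi'x)^4\le3\|x\|^4$ give $\mathrm E|\chi'x|\ge\|x\|/\sqrt3$. Since $f(\sigma)\ge(\sqrt2-1)\sigma$, we get $F(x)>\sqrt2=J(0)\ge\tau$.

Now suppose no $\eta$ works. Then there is a sequence with $F(x)<\tau-\delta$, $\|x\|_\infty\to0$ and $\|x\|\to s\le6$. By the Lindeberg central limit theorem and the bounded second moments, $F(x)\to J(s)\ge\tau$. This is a contradiction.

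Put $h=576/\eta^2$ and $\xi=\delta^2/(4h^2)$. This fixes $D$. Then put $\zeta=\delta^2/(4h^2D^4)$.

*The reduction.* Reserve a series with unit vector $\mathbf e_{uj}$ for each vertex $u$ and label $j$. Let $v$ be a column of $S$, and put $R_1=2^K|\mathcal V|$. For an edge $e=\{u,u'\}$ and $l\in[K']$, define
$$a_{el}=\sum_{j\in\pi_{eu}^{-1}(l)}\mathbf e_{uj}-\sum_{j\in\pi_{eu'}^{-1}(l)}\mathbf e_{u'j}.$$
Create the following origins.

- For each $u$ and $\chi\in\{\pm1\}^K$, the base forecast is the law of $Z\sum_j\chi_j\mathbf e_{uj}$, and the truth is the law of $Zv$.
- For each $e$, $l$ and sign, the base forecast is the point $\pm(4R_1/\eta)a_{el}$, and the truth is the point $0$.

Thus $\bar{\mathcal E}_0=R_1\|v\|/\sqrt\pi>0$.

*Satisfiable instances are recoverable.* Given a labelling that satisfies every edge, take $d=0$. Set $H\mathbf e_{uj}=v$ when $u$ has label $j$, and set all other columns to zero. This recovers the truth at every origin.

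*Good weights give a labelling.* Suppose $\bar{\mathcal E}(\gamma)<(\tau-2\delta)\bar{\mathcal E}_0$. By (2), the corresponding univariate inequality holds for some $\theta$ with $\theta'v\ne0$. Put $g=H'\theta/(\theta'v)$, with block $g_u\in\mathbb R^K$ at vertex $u$. Using (11) and pairing the signs gives
$$\frac1{|\mathcal V|}\sum_uF(g_u)+\frac{8\sqrt\pi}\eta\sum_{e,l}|g'a_{el}|<\tau-2\delta<2 .$$
In particular, every $|g'a_{el}|$ is at most $\eta/4$.

Call $u$ good if $\|g_u\|\le6$ and $\|g_u\|_\infty\ge\eta$. If a fraction $p$ of vertices is good, then (12) and $F\ge1$ show that the average of $F(g_u)$ is at least $\tau-\delta-p$. Hence $p>\delta$.

For a good vertex, define
$$B_u=\{j:|g_{uj}|\ge\eta/(4D)\},\qquad B_u^+=\{j:|g_{uj}|\ge\eta/4\}.$$
These sets have at most $hD^2$ and $h$ elements respectively.

By property 3, at least a fraction $\delta^2/2$ of edges join good vertices. By property 1 and a union bound, at most a fraction $\zeta h^2D^4=\delta^2/4$ of edges have a good end $u$ at which $\pi_{eu}$ is not injective on $B_u$. At least a fraction $\delta^2/4$ of edges therefore join good vertices and have both maps injective on these sets.

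Take such an edge $e=\{u,u'\}$. Choose $j$ with $|g_{uj}|\ge\eta$, and put $l=\pi_{eu}(j)$. By injectivity and property 2, the entries of $g_u$ over $\pi_{eu}^{-1}(l)$ have a sum of magnitude at least $3\eta/4$. The corresponding sum at $u'$ then has magnitude at least $\eta/2$. Its terms outside $B_{u'}$ contribute at most $\eta/4$, and at most one term lies in $B_{u'}$. Hence some label in $B_{u'}^+$ also has image $l$.

Label each good vertex independently and uniformly from $B_u^+$, and label the others arbitrarily. The expected fraction of satisfied edges is at least $\delta^2/(4h^2)=\xi$. Thus, if every labelling satisfies less than a fraction $\xi$, then $\bar{\mathcal E}(\gamma)\ge(\tau-\varepsilon)\bar{\mathcal E}_0$ for every $\gamma$. ∎
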